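\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{A Short Two-Grid Analysis of Time Multigrid\\ for DG-Discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-grid theorem of Gander and Neum\"uller for
their time multigrid method, applied to DG time stepping for
$\partial_t u+u=f$ with uniform step $\tau$. When the time steps are taken in
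pairs, the two-grid operator becomes a function of a single shift matrix. For
periodic boundary conditions its Fourier symbol then follows, for every
polynomial degree and any number of smoothing steps, by diagonalizing one
$2\times2$ matrix. Three test functions replace the Runge--Kutta and Pad\'e
theory behind the smoothing bound $1/\sqrt2$. For degree zero, with one
optimally damped pre- and post-smoothing step, a trace and the triangle
inequality give the sharp bound $1/(2+2\tau+\tau^2)$ for the convergence
factor. In this last case we also prove the same rate for the initial value
problem, uniformly in the number of time steps.
\end{abstract}

\noindent\textbf{Key words.} Time parallel methods, multigrid in time,
DG-discretizations, Fourier mode analysis

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65L60, 65F10

\section{Introduction}

Time stepping is sequential, and this limits the number of processors that an
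evolution problem can keep busy. Among the remedies surveyed in
\cite{Gander2015}, multigrid methods have a long history. Hackbusch
\cite{Hackbusch1984} and Lubich and Ostermann \cite{Lubich1987} treated many
time levels at once and coarsened in space. Horton and Vandewalle
\cite{Horton1995} coarsened in time as well, and PFASST \cite{Emmett2012} and
MGRIT \cite{Falgout2014} are more recent multilevel methods in time. Gander
and Neum\"uller \cite{GN2014} combined a damped block Jacobi smoother with the
natural transfer operators of discontinuous Galerkin (DG) time stepping. Their
main theorem \cite[Theorem 4.24]{GN2014} gives the Fourier symbol of the
periodic two-grid operator for every polynomial degree, and from it they obtain
an explicit convergence factor for degree zero. The proof follows low and high
frequency modes through each component of the cycle, and rests on ten lemmas.
The same approach is used for partial differential equations in
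\cite{GN2016,Versbach2021,Chaudet2023}; see also the book
\cite{GanderLunet2024}. Error bounds of a different kind, based on generating
functions, can be found in \cite{GLRS2023}.

In this paper we reprove the theorem, the convergence factor and the smoothing
bound of \cite{GN2014} by shorter arguments, which use none of the lemmas of
that paper. The main step is to group the unknowns by coarse time intervals.
Restriction and prolongation are then constant matrices, so there is no
aliasing to keep track of, and the theorem reduces to the diagonalization of
$\left(\begin{smallmatrix}0&w\\1&0\end{smallmatrix}\right)$. Such a regrouping
is a known device. It is the polyphase decomposition of signal processing
\cite{Vaidyanathan1993}, and it is closely related to the Fourier analysis of
periodic stencils by Bolten and Rittich \cite{Bolten2018} and by Kahl and
Kintscher \cite{Kahl2020}. Toeplitz structure in time has been used for
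nonperiodic problems by Friedhoff and MacLachlan \cite{Friedhoff2015}, by
Southworth \cite{Southworth2019} for MGRIT, and by Notay \cite{Notay2022} for
coarsening in space. Our contribution is to apply the regrouping to this method,
and to combine it with elementary estimates that make the whole analysis
self-contained.

As in \cite{GN2014}, the model problem is
\begin{equation}\label{model}
  \partial_t u(t)+u(t)=f(t)\quad\text{for } t\in(0,T),
\end{equation}
with either a prescribed value $u(0)$ or the periodic condition $u(0)=u(T)$.
Section \ref{DiscSec} introduces the DG scheme and bounds its amplification
factor by an energy argument. In Section \ref{MGSec} we write the two-grid
operator as a function of the coarse shift. Section \ref{FourierSec} treats the
periodic problem: it contains the smoothing factor and the main theorem for all
degrees, and the convergence factor for degree zero with one pre- and one
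post-smoothing step. Section \ref{ExampleSec}, which is not needed for these
proofs, carries the latter result over to the initial value problem. We
conclude in Section \ref{ConclusionSec}.

\section{Discretization}\label{DiscSec}

We use $2m$ time steps of length $\tau=T/(2m)>0$, and polynomials of degree at
most $p\ge0$ on each step. After translation to $(0,\tau)$, one DG step
\cite{Lesaint1974} with incoming value $u^-$ determines $u\in\IP^p(0,\tau)$ from
\[
  B_\tau(u,v)=\int_0^\tau fv\dt+u^-v(0)\qquad\text{for all } v\in\IP^p(0,\tau),
\]
where
\begin{equation}\label{form}
  B_\tau(u,v):=\int_0^\tau u\,(v-v')\dt+u(\tau)v(\tau)
  =\int_0^\tau (u+u')\,v\dt+u(0)v(0).
\end{equation}
The value $u(\tau)$ is passed on to the next step.

\subsection{Linear system}

Let $\psi_1,\dots,\psi_q$, $q=p+1$, be a real basis of $\IP^p(0,\tau)$, and set
\[
  A_\tau[k,\ell]:=B_\tau(\psi_\ell,\psi_k),\qquad
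  N_\tau[k,\ell]:=\psi_k(0)\psi_\ell(\tau).
\]
The matrix $A_\tau$ is called $K_\tau+M_\tau$ in \cite{GN2014}. The coefficient
vectors satisfy
\begin{equation}\label{system}
  A_\tau\bm u_n-N_\tau\bm u_{n-1}=\bm f_n,\qquad n=1,\dots,2m.
\end{equation}
For the periodic problem $\bm u_0:=\bm u_{2m}$. For the initial value problem we
absorb the initial value in $\bm f_1$ and put $\bm u_0:=0$. In both cases we
abbreviate \eqref{system} by $\mathcal L_\tau\bm u=\bm f$.

\subsection{General properties}

The following lemma contains all that we need to know about the scheme for
general $p$.

\begin{lemma}\label{alphaLemma}
For $p\ge0$ and $\tau>0$ the matrix $A_\tau$ is invertible, and
$A_\tau^{-1}N_\tau$ has the eigenvalues $\alpha,0,\dots,0$, where
$\alpha=\alpha(\tau)$ satisfies
\[
  -\tfrac13\le\alpha<1 .
\]
In particular, $A_\tau-wN_\tau$ is invertible for all $w\in\IC$ with
$\abs w\le1$.
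\end{lemma}

\begin{proof}
Let $\norm\cdot$ be the norm of $L^2(0,\tau)$. The mean of the two expressions
in \eqref{form} gives
$B_\tau(v,v)=\norm v^2+\frac12v(0)^2+\frac12v(\tau)^2$, so $A_\tau$ is
invertible. Define $g\in\IP^p(0,\tau)$ by $B_\tau(g,v)=v(0)$ for all $v$. Then
$g\ne0$, and $A_\tau^{-1}N_\tau$ represents the rank one map
$v\mapsto v(\tau)g$. Its eigenvalues are $\alpha:=g(\tau)$ and $q-1$ zeros. The
test functions $v=g$, $v=1$ and $v=tg'$ give, in this order,
\[
  2\norm g^2+\alpha^2=1-(1-g(0))^2\le1,\qquad
  \int_0^\tau g\dt=1-\alpha,\qquad
  \norm g^2-\tau\alpha^2=2\int_0^\tau t\,(g')^2\dt\ge0 .
\]
The first relation shows $\abs\alpha<1$. With the Cauchy--Schwarz inequality,
the three together yield
\[
  \abs\alpha(1-\alpha)\le\abs\alpha\sqrt\tau\,\norm g\le\norm g^2
  \le\tfrac12(1-\alpha)(1+\alpha).
\]
Hence $2\abs\alpha\le1+\alpha$, and so $\alpha\ge-\frac13$. The last claim follows
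from $\det(A_\tau-wN_\tau)=(1-\alpha w)\det A_\tau$.
\end{proof}

The test function $tg'$ is a classical tool for DG time stepping, see
\cite[Chapter 12]{Thomee2006}. In \cite{GN2014} the number $\alpha$ is
identified, through the RADAU IA scheme, with a Pad\'e approximant of
$e^{-\tau}$, and the stronger bound $\alpha\ge(5-3\sqrt3)/2$ is stated without
proof. We need neither of these facts.

\section{Multigrid method}\label{MGSec}

The coarse problem is the DG system $\mathcal L_{2\tau}$ with $m$ steps of length
$2\tau$. Let $R_1^\top,R_2^\top\in\IR^{q\times q}$ map the coefficients of a
polynomial on a coarse step to the coefficients of its restrictions to the two
halves. Prolongation and restriction are
\[
  (\mathcal P\bm v)_{2j-1}=R_1^\top\bm v_j,\qquad
  (\mathcal P\bm v)_{2j}=R_2^\top\bm v_j,\qquad
  \mathcal R=\mathcal P^\top .
\]
With $\mathcal D:=\diag(A_\tau,\dots,A_\tau)$ and a damping parameter $\omega$,
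the error propagators of the block Jacobi smoother and of the two-grid cycle
with $\nu_1$ pre- and $\nu_2$ post-smoothing steps are
\[
  \mathcal S:=I-\omega\mathcal D^{-1}\mathcal L_\tau,\qquad
  \mathcal M:=\mathcal S^{\nu_2}
  \bigl[I-\mathcal P\mathcal L_{2\tau}^{-1}\mathcal R\mathcal L_\tau\bigr]
  \mathcal S^{\nu_1}.
\]

We now regard a fine grid vector as the sequence of the $m$ pairs
$(\bm u_{2j-1},\bm u_{2j})$, that is, as an element of $\IC^{2q}\otimes\IC^m$. Let
$W\in\IR^{m\times m}$ be the shift $(Wv)_j=v_{j-1}$, where $v_0:=v_m$ for the
periodic problem and $v_0:=0$ for the initial value problem. If $X(w)$ is a
matrix of rational functions without poles in $\abs w\le1$, we write $X(W)$ for
the block matrix obtained by substituting $W$ in every entry. This is well
defined because $\norm W_2\le1$, and it respects sums and products.

Step $2j$ is preceded by the first step of the same pair, and step $2j-1$ by the
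second step of the previous pair. The shift by one fine step is therefore
described by
\[
  Z(w):=\begin{pmatrix}0&w\\1&0\end{pmatrix}.
\]
Thus $\mathcal L_\tau$, $\mathcal S$, $\mathcal L_{2\tau}$ and $\mathcal R$ are
obtained by substituting $W$ in
\begin{equation}\label{pieces}
\begin{aligned}
  L(w)&:=I_2\otimes A_\tau-Z(w)\otimes N_\tau, &\qquad
  S(w)&:=(1-\omega)I_{2q}+\omega Z(w)\otimes A_\tau^{-1}N_\tau,\\
  L_c(w)&:=A_{2\tau}-wN_{2\tau}, &
  R&:=\begin{pmatrix}R_1&R_2\end{pmatrix}.
\end{aligned}
\end{equation}
By Lemma \ref{alphaLemma}, $L_c(w)^{-1}$ has no pole in $\abs w\le1$. For both
boundary conditions we arrive at
\begin{equation}\label{key}
  \mathcal M=M(W),\qquad
  M(w):=S(w)^{\nu_2}\bigl[I-R^\top L_c(w)^{-1}R\,L(w)\bigr]S(w)^{\nu_1}.
\end{equation}

\section{Fourier mode analysis}\label{FourierSec}

Throughout this section the boundary conditions are periodic. The frequencies
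are $\theta=k\pi/m$ with integer $k$, and $\Theta^{\mathrm{low}}$ denotes the set
of the $m$ frequencies in $(-\frac\pi2,\frac\pi2]$. With $z:=e^{-\ii\theta}$, the
symbols used in \cite{GN2014} are
\begin{equation}\label{symbols}
\begin{aligned}
  \hat{\mathcal L}_\tau(\theta)&:=A_\tau-zN_\tau, &\qquad
  \hat{\mathcal S}(\theta)&:=(1-\omega)I_q+\omega zA_\tau^{-1}N_\tau,\\
  \hat{\mathcal R}(\theta)&:=zR_1+R_2, &
  \hat{\mathcal P}(\theta)&:=\tfrac12\bigl(z^{-1}R_1^\top+R_2^\top\bigr).
\end{aligned}
\end{equation}
Passing from $\theta$ to $\theta\pm\pi$ replaces $z$ by $-z$.

\subsection{Smoothing analysis}

By \eqref{system}, the smoother multiplies the amplitude $\bm x$ of a mode
$\bm u_n=e^{\ii n\theta}\bm x$ by $\hat{\mathcal S}(\theta)$. Its effect on the high
frequencies is measured by the asymptotic smoothing factor
\[
  \mu(\omega):=\max_{\pi/2\le\abs\theta\le\pi}
  \varrho\bigl(\hat{\mathcal S}(\theta)\bigr),
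\]
where $\varrho$ is the spectral radius. The next result corresponds to
\cite[Lemmas 4.13 and 4.14]{GN2014}.

\begin{theorem}[Smoothing factor]\label{smoothThm}
Let $p\ge0$ and $\tau>0$. The minimizer $\omega^*$ of $\mu$ on $(0,1]$ and the
minimal value are
\[
  \omega^*=\begin{cases}\frac1{1+\alpha^2}&\alpha\ge0,\\ 1&\alpha<0,\end{cases}
  \qquad
  \mu(\omega^*)=\begin{cases}\frac\alpha{\sqrt{1+\alpha^2}}&\alpha\ge0,\\
  \abs\alpha&\alpha<0.\end{cases}
\]
In particular, $\mu(\omega^*)<1/\sqrt2$.
\end{theorem}

\begin{proof}
The eigenvalues of $\hat{\mathcal S}(\theta)$ are $1-\omega+\omega\alpha z$ and, if
$p\ge1$, also $1-\omega$. The squared modulus of the first is
\[
  (1-\omega)^2+\omega^2\alpha^2+2\omega(1-\omega)\alpha\cos\theta,
  \qquad\cos\theta\in[-1,0].
\]
It is largest at $\cos\theta=0$ if $\alpha\ge0$ and at $\cos\theta=-1$ if
$\alpha<0$, and it is then at least $(1-\omega)^2$. Hence
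\[
  \mu(\omega)^2=\frac{\alpha^2}{1+\alpha^2}
  +(1+\alpha^2)\Bigl(\omega-\frac1{1+\alpha^2}\Bigr)^2\quad(\alpha\ge0),\qquad
  \mu(\omega)=1-\omega(1-\abs\alpha)\quad(\alpha<0).
\]
Both minima can be read off, and Lemma \ref{alphaLemma} gives the bound.
\end{proof}

\subsection{Two-grid analysis}

The main theorem is formulated in terms of the following spaces.

\begin{definition}[Space of harmonics]
For $\theta\in\Theta^{\mathrm{low}}$, the space $\mathcal E(\theta)$ consists of the
vectors
\[
  \bm u_n=e^{\ii n\theta}\bm x+e^{\ii n(\theta+\pi)}\bm y,\qquad n=1,\dots,2m,
\]
with amplitudes $\bm x,\bm y\in\IC^q$.
\end{definition}

In \cite{GN2014} the amplitudes are written as $\bm x=U_1\bm1$, $\bm y=U_2\bm1$
with matrices $U_1,U_2\in\IC^{q\times q}$ and $\bm1=(1,\dots,1)^\top$. Multiplying
$(U_1,U_2)$ from the left by a matrix multiplies the amplitudes by the same
matrix, so the next statement contains \cite[Theorem 4.24]{GN2014}.

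\begin{theorem}[Two-grid symbol]\label{mainThm}
Let $p\ge0$, $\tau>0$, $\omega\in\IR$ and $\nu_1,\nu_2\ge0$, with periodic boundary
conditions. Then $\IC^{2mq}$ is the orthogonal direct sum of the spaces
$\mathcal E(\theta)$, $\theta\in\Theta^{\mathrm{low}}$. The operator $\mathcal M$ maps
each $\mathcal E(\theta)$ into itself, and multiplies the amplitudes
$\binom{\bm x}{\bm y}$ by
\[
  \hat{\mathcal M}(\theta):=
  \begin{pmatrix}\hat{\mathcal S}(\theta)&0\\0&\hat{\mathcal S}(\theta+\pi)\end{pmatrix}^{\nu_2}
  \mathcal K(\theta)
  \begin{pmatrix}\hat{\mathcal S}(\theta)&0\\0&\hat{\mathcal S}(\theta+\pi)\end{pmatrix}^{\nu_1},
\]
where
\[
  \mathcal K(\theta):=I_{2q}-
  \begin{pmatrix}\hat{\mathcal P}(\theta)\\\hat{\mathcal P}(\theta+\pi)\end{pmatrix}
  \hat{\mathcal L}_{2\tau}(2\theta)^{-1}
  \begin{pmatrix}\hat{\mathcal R}(\theta)&\hat{\mathcal R}(\theta+\pi)\end{pmatrix}
  \begin{pmatrix}\hat{\mathcal L}_\tau(\theta)&0\\0&\hat{\mathcal L}_\tau(\theta+\pi)\end{pmatrix}.
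\]
Consequently
$\varrho(\mathcal M)=\max_{\theta\in\Theta^{\mathrm{low}}}\varrho(\hat{\mathcal M}(\theta))$.
\end{theorem}

\begin{proof}
Put $z=e^{-\ii\theta}$ and $w=z^2$. The matrix $Z(w)$ is diagonalized by
\[
  F_0:=\begin{pmatrix}z&-z\\1&1\end{pmatrix},\qquad
  F_0^{-1}=\frac12\begin{pmatrix}z^{-1}&1\\-z^{-1}&1\end{pmatrix},\qquad
  F_0^{-1}Z(w)F_0=\begin{pmatrix}z&0\\0&-z\end{pmatrix}.
\]
With $F:=F_0\otimes I_q$, the pairs of a vector in $\mathcal E(\theta)$ are
\[
  \begin{pmatrix}\bm u_{2j-1}\\\bm u_{2j}\end{pmatrix}
  =w^{-j}F\begin{pmatrix}\bm x\\\bm y\end{pmatrix}.
\]
So $\mathcal E(\theta)=\IC^{2q}\otimes v$ with $v=(w^{-j})_{j=1}^m$, and $Wv=wv$. As
$\theta$ runs through $\Theta^{\mathrm{low}}$, $w$ runs through the $m$-th roots of
unity, and $v$ through an orthogonal basis of $\IC^m$. This is the asserted
decomposition. By \eqref{key}, $\mathcal M$ maps $\bm\xi\otimes v$ to
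$(M(w)\bm\xi)\otimes v$, and hence multiplies the amplitudes by $F^{-1}M(w)F$.
Comparing \eqref{pieces} with \eqref{symbols}, we have
$L_c(w)=\hat{\mathcal L}_{2\tau}(2\theta)$ and
\begin{align*}
  F^{-1}L(w)F&=\diag\bigl(\hat{\mathcal L}_\tau(\theta),\hat{\mathcal L}_\tau(\theta+\pi)\bigr), &
  RF&=\begin{pmatrix}\hat{\mathcal R}(\theta)&\hat{\mathcal R}(\theta+\pi)\end{pmatrix},\\
  F^{-1}S(w)F&=\diag\bigl(\hat{\mathcal S}(\theta),\hat{\mathcal S}(\theta+\pi)\bigr), &
  F^{-1}R^\top&=\begin{pmatrix}\hat{\mathcal P}(\theta)\\\hat{\mathcal P}(\theta+\pi)\end{pmatrix}.
\end{align*}
Therefore $F^{-1}M(w)F=\hat{\mathcal M}(\theta)$.
\end{proof}

The proof does not depend on the entries of $A_\tau$, $N_\tau$, $R_1$ or $R_2$. It
applies to any one step scheme of the form \eqref{system} for which $A_\tau$ and
$A_{2\tau}-wN_{2\tau}$, $\abs w\le1$, are invertible. It also shows that the
eigenvalues can be computed from $M(w)$, without changing the basis at all. We
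do this for $p=0$, with the basis function $1$ on both grids, and abbreviate
\[
  a:=1+\tau,\qquad b:=1+a^2=2+2\tau+\tau^2,\qquad c:=1+2\tau .
\]

\begin{theorem}[Two-grid convergence factor]\label{rateThm}
Let $p=0$, $\tau>0$, $\nu_1=\nu_2=1$ and $\omega=\omega^*$, with periodic boundary
conditions. The eigenvalues of $\hat{\mathcal M}(\theta)$ are $0$ and
$\lambda(e^{-2\ii\theta})$, where
\begin{equation}\label{lambda}
  \lambda(w):=-\frac{a^2(1-w)^2+\tau^2(1-cw)}{b^2(c-w)} .
\end{equation}
Moreover $\max_{\abs w=1}\abs{\lambda(w)}=\abs{\lambda(-1)}=1/b$. Hence
\[
  \varrho(\mathcal M)\le\frac1{2+2\tau+\tau^2}<\frac12,
\]
and the first inequality is an equality whenever
$\frac\pi2\in\Theta^{\mathrm{low}}$, that is, for even $m$.
\end{theorem}

\begin{proof}
Here $A_\tau=a$, $N_\tau=R_1=R_2=1$, $\alpha=1/a$ and $\omega^*=a^2/b$. Thus
$RL(w)=(\tau,\;a-w)$, $L_c(w)=c-w=\tau+(a-w)$, and
\begin{equation}\label{rankone}
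  S(w)=\frac1b\begin{pmatrix}1&aw\\a&1\end{pmatrix},\qquad
  I-R^\top L_c(w)^{-1}RL(w)=\frac1{c-w}
  \begin{pmatrix}a-w\\-\tau\end{pmatrix}\begin{pmatrix}1&-1\end{pmatrix}.
\end{equation}
So $M(w)$ has rank at most one, and its eigenvalues are $0$ and its trace
\[
  \frac1{c-w}\begin{pmatrix}1&-1\end{pmatrix}S(w)^2
  \begin{pmatrix}a-w\\-\tau\end{pmatrix}
  =\frac{(a^2w-c)(a-w)+\tau\bigl(1-(1-\tau^2)w\bigr)}{b^2(c-w)} .
\]
The numerator equals $-a^2w^2+(2a^2+c\tau^2)w-(a^2+\tau^2)$, which gives
\eqref{lambda}.

Now let $\abs w=1$. Then $\abs{1-cw}=\abs{c-w}$. Furthermore
$c-w=a(1-w)+\tau(1+w)$, and $1-w$ is perpendicular to $1+w$ in the complex
plane, so $a\abs{1-w}\le\abs{c-w}$. The triangle inequality yields
\[
  b^2\abs{\lambda(w)}\le a\abs{1-w}+\tau^2\le2a+\tau^2=b .
\]
Finally $\lambda(-1)=-(4a^2+2a\tau^2)/(2ab^2)=-1/b$.
\end{proof}

\begin{remark}
Dividing the numerator and the denominator of \eqref{lambda} by
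$w=e^{-2\ii\theta}$ gives
\[
  \varrho\bigl(\hat{\mathcal M}(\theta)\bigr)=
  \left|\frac{4(1+\tau)^2\sin^2\theta+\tau^2(1+2\tau-e^{2\ii\theta})}
  {(2+2\tau+\tau^2)^2\bigl((1+2\tau)e^{2\ii\theta}-1\bigr)}\right| .
\]
This formula and its maximum are stated in \cite[Section 4.2]{GN2014}, where
the calculations are omitted. The value $\tau=0$, which is included there, has
to be read as a limit, since $L_c(1)=2\tau$.
\end{remark}

\section{Example: the initial value problem}\label{ExampleSec}

The experiments in \cite{GN2014} show that the periodic analysis also predicts
the convergence for the initial value problem. Since \eqref{key} holds for both
boundary conditions, we can prove this in the setting of Theorem \ref{rateThm}.
All norms in this section are Euclidean.

\begin{theorem}\label{ivpThm}
Consider the initial value problem with $p=0$, $\tau>0$, $\nu_1=\nu_2=1$ and
$\omega=\omega^*$. For all $m\ge1$ and $k\ge1$,
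\[
  \norm{\mathcal M^k}\le2\sqrt2\,(2+2\tau+\tau^2)^{-k}.
\]
The rate is sharp: for fixed $\tau$ and $k$ we have
$\liminf_{m\to\infty}\norm{\mathcal M^k}\ge(2+2\tau+\tau^2)^{-k}$.
\end{theorem}

\begin{proof}
Since $M(w)$ has rank at most one and trace $\lambda(w)$, we have
$M(w)^k=\lambda(w)^{k-1}M(w)$, and so
$\norm{\mathcal M^k}\le\norm{\lambda(W)}^{k-1}\norm{\mathcal M}$. For $y\in\IR^m$ let
$d:=\norm y^2-\norm{Wy}^2\ge0$. Expanding the squares gives
\begin{align*}
  \norm{(cI-W)y}^2&=\norm{(I-cW)y}^2+(c^2-1)d\\
  &=a^2\norm{(I-W)y}^2+\tau^2\norm{(I+W)y}^2+2a\tau d .
\end{align*}
Hence $(I-cW)(cI-W)^{-1}$ and $a(I-W)(cI-W)^{-1}$ have norm at most one, and
\eqref{lambda} gives $\norm{\lambda(W)}\le(2a+\tau^2)/b^2=1/b$ as before.

By \eqref{rankone}, $\norm{\mathcal S}^2\le(1+a)^2/b^2\le2/b$. The coarse grid
correction maps a real vector $\bm u=(\bm u_{\mathrm{odd}},\bm u_{\mathrm{even}})$ to
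$((aI-W)y,-\tau y)$, where $(cI-W)y=\bm u_{\mathrm{odd}}-\bm u_{\mathrm{even}}$. As
$y^\top(aI-W)y\ge0$ and $c=a+\tau$,
\[
  \norm{(aI-W)y}^2+\tau^2\norm y^2\le\norm{(cI-W)y}^2\le2\norm{\bm u}^2 .
\]
Thus $\norm{\mathcal M}\le2\sqrt2/b$, which proves the upper bound.

For the lower bound write $M(w)^k=M(-1)^k+(w+1)H(w)$. The only possible pole of
$H$ is $c>1$. Its Taylor coefficients at $0$ are therefore absolutely summable,
and $\norm{H(W)}\le C$ with $C$ independent of $m$. Let $\bm\xi$ be a unit
eigenvector of $M(-1)$ for the eigenvalue $-1/b$, and let $v=((-1)^j)_{j=1}^m$.
Then $\norm v=\sqrt m$ and $\norm{(W+I)v}=1$. Applying $\mathcal M^k$ to
$\bm\xi\otimes v$ shows that $\norm{\mathcal M^k}\ge b^{-k}-C/\sqrt m$.
\end{proof}

For instance, in this setting $29$ two-grid cycles reduce any initial error by a
factor of at least $10^8$, whatever the step size and the number of steps.

\section{Conclusions}\label{ConclusionSec}

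The two-grid operator of Gander and Neum\"uller is a rational function of the
coarse shift. In the periodic case their main theorem is a change of basis in
this function, valid for every polynomial degree. For degree zero, with one
optimally damped pre- and post-smoothing step, the same formula gives the sharp
convergence rate for both the periodic and the initial value problem. For
$p\ge1$ the convergence factors in \cite{GN2014} are computed numerically from
the symbol, and we have not proved a bound for them. Formula \eqref{key} may be
a useful starting point for an estimate that is uniform in $p$ and $\tau$.

\begin{thebibliography}{99}

\bibitem{Bolten2018}
M.~Bolten and H.~Rittich.
\newblock Fourier analysis of periodic stencils in multigrid methods.
\newblock {\em SIAM J. Sci. Comput.}, 40:A1642--A1668, 2018.

\bibitem{Chaudet2023}
B.~Chaudet-Dumas, M.~J. Gander, and A.~Pogo\v{z}elskyt\.{e}.
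\newblock An optimized space-time multigrid algorithm for parabolic PDEs.
\newblock arXiv:2302.13881, 2023.

\bibitem{Emmett2012}
M.~Emmett and M.~L. Minion.
\newblock Toward an efficient parallel in time method for partial differential
equations.
\newblock {\em Commun. Appl. Math. Comput. Sci.}, 7:105--132, 2012.

\bibitem{Falgout2014}
R.~D. Falgout, S.~Friedhoff, T.~V. Kolev, S.~P. MacLachlan, and J.~B. Schroder.
\newblock Parallel time integration with multigrid.
\newblock {\em SIAM J. Sci. Comput.}, 36:C635--C661, 2014.

\bibitem{Friedhoff2015}
S.~Friedhoff and S.~MacLachlan.
\newblock A generalized predictive analysis tool for multigrid methods.
\newblock {\em Numer. Linear Algebra Appl.}, 22:618--647, 2015.

\bibitem{Gander2015}
M.~J. Gander.
\newblock 50 years of time parallel time integration.
\newblock In {\em Multiple Shooting and Time Domain Decomposition Methods}.
Springer, 2015.

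\bibitem{GanderLunet2024}
M.~J. Gander and T.~Lunet.
\newblock {\em Time Parallel Time Integration}.
\newblock SIAM, Philadelphia, 2024.

\bibitem{GLRS2023}
M.~J. Gander, T.~Lunet, D.~Ruprecht, and R.~Speck.
\newblock A unified analysis framework for iterative parallel-in-time
algorithms.
\newblock {\em SIAM J. Sci. Comput.}, 45:A2275--A2303, 2023.

\bibitem{GN2014}
M.~J. Gander and M.~Neum\"uller.
\newblock Analysis of a time multigrid algorithm for DG-discretizations in time.
\newblock arXiv:1409.5254, 2014.

\bibitem{GN2016}
M.~J. Gander and M.~Neum\"uller.
\newblock Analysis of a new space-time parallel multigrid algorithm for
parabolic problems.
\newblock {\em SIAM J. Sci. Comput.}, 38:A2173--A2208, 2016.

\bibitem{Hackbusch1984}
W.~Hackbusch.
\newblock Parabolic multi-grid methods.
\newblock In {\em Computing Methods in Applied Sciences and Engineering, VI},
pages 189--197. North-Holland, 1984.

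\bibitem{Horton1995}
G.~Horton and S.~Vandewalle.
\newblock A space-time multigrid method for parabolic partial differential
equations.
\newblock {\em SIAM J. Sci. Comput.}, 16:848--864, 1995.

\bibitem{Kahl2020}
K.~Kahl and N.~Kintscher.
\newblock Automated local Fourier analysis (aLFA).
\newblock {\em BIT}, 60:651--686, 2020.

\bibitem{Lesaint1974}
P.~Lesaint and P.-A. Raviart.
\newblock On a finite element method for solving the neutron transport equation.
\newblock In {\em Mathematical Aspects of Finite Elements in Partial
Differential Equations}, pages 89--123. Academic Press, 1974.

\bibitem{Lubich1987}
C.~Lubich and A.~Ostermann.
\newblock Multi-grid dynamic iteration for parabolic equations.
\newblock {\em BIT}, 27:216--234, 1987.

\bibitem{Notay2022}
Y.~Notay.
\newblock Rigorous convergence proof of space-time multigrid with coarsening in
space.
\newblock {\em Numer. Algorithms}, 89:675--699, 2022.

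\bibitem{Southworth2019}
B.~S. Southworth.
\newblock Necessary conditions and tight two-level convergence bounds for
parareal and multigrid reduction in time.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 40:564--608, 2019.

\bibitem{Thomee2006}
V.~Thom\'ee.
\newblock {\em Galerkin Finite Element Methods for Parabolic Problems}.
\newblock Springer, second edition, 2006.

\bibitem{Vaidyanathan1993}
P.~P. Vaidyanathan.
\newblock {\em Multirate Systems and Filter Banks}.
\newblock Prentice Hall, 1993.

\bibitem{Versbach2021}
L.~M. Versbach, P.~Birken, V.~Linders, and G.~Gassner.
\newblock Local Fourier analysis of a space-time multigrid method for DG-SEM for
the linear advection equation.
\newblock arXiv:2112.03115, 2021.

\end{thebibliography}

\end{document}
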